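\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Nonnegative Unbiased Estimators from Unbounded Inputs and
Applications to Exact Simulation of Regenerative Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the functions $f$ for which independent copies of an arbitrary
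nonnegative unbiased estimator of $m$ can be turned into a nonnegative
unbiased estimator of $f(m)$. Apart from zero, they are the nondecreasing,
left-continuous functions that dominate a monomial near the origin. This
disproves the conjecture of Jacob and Thiery that only power series with
nonnegative coefficients are possible. We also show that the conjecture
becomes true when the inputs need not be identically distributed. For
fractional powers we give an explicit estimator whose relative second moment
is at most a constant times that of the input, which makes exact
pseudo-marginal sampling of tempered posteriors possible. The classification
comes from a general conversion of one-sided confidence bounds into unbiased
estimators. We use the same conversion to characterize the classes of
discrete-time regenerative processes whose stationary version can be simulated
exactly from their cycles, a question going back to Asmussen, Glynn and
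Thorisson. Finally, when only the mean cycle length is known, we identify a
sampler whose running time is optimal, up to a universal constant, at every
cycle law.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many Monte Carlo methods remain exact when an intractable quantity is replaced
by a random estimate, provided that the estimate is unbiased and nonnegative.
The best-known example is the pseudo-marginal algorithm \cite{AR}, in which a
likelihood is estimated by importance sampling or by a particle filter. The
quantity that is needed is often a function $f(m)$ of the quantity $m$ that can
be estimated. A tempered posterior, for instance, involves a fractional power
of the likelihood. Applying $f$ to the estimate introduces a bias, and generic
methods for removing that bias can return negative values.

Jacob and Thiery \cite{JT} call an algorithm that overcomes both difficulties,
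for every law of the inputs, an \emph{$f$-factory}. They settled the existence
problem for inputs ranging over the real line and, for continuous $f$, over a
compact interval. The remaining case is the half-line, which is where
likelihood estimates take their values. There they proved that $f$ must be
nondecreasing, constructed factories for power series with nonnegative
coefficients, and conjectured that no other function has a factory. Our first
aim is to settle this conjecture and to find the exact class.

One ingredient, a truncated product bound, comes from the work of Banerjee and Alquier \cite{BA} on
concentration for regenerative processes. They truncate the cycles at a length
$u$, control the truncated part with a product of factors $1+sY_j$, and obtain
a self-normalized bound in which the only unobservable quantity is the tail
expectation $\beta(u)$ of the cycle length. They do not consider unbiased
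estimation or exact simulation. Their tail term nevertheless appears
in both problems. The hidden term has a sign: it can only increase the
mean. It can therefore be dropped from a lower confidence bound for any
nondecreasing function of the mean.

Theorem~\ref{thm:general} shows that such bounds are nearly all one needs. A
functional has a nonnegative unbiased estimator exactly when it has consistent
lower confidence bounds and an estimable minorant with the same zeros. This
gives the classification in Theorem~\ref{thm:halfline}, which includes
$\sqrt m$, $\log(1+m)$, $\min(m^2,1)$ and even $\lceil m\rceil$.
Theorem~\ref{thm:independent} explains the conjectured answer: power series are
precisely what remains when the inputs share only their mean. For fractional
powers, taking the truncation level from an observed input leads to a short
algorithm with explicit bounds on cost and variance
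(Theorem~\ref{thm:power}).

We then turn to regenerative processes. Asmussen, Glynn and Thorisson
\cite{AGT} asked when the stationary version of such a process can be generated
exactly from simulated cycles. We show that this is possible on a class of
cycle laws if and only if the reciprocal of the mean cycle length has a
nonnegative unbiased estimator on that class. The reciprocal is decreasing, so
the tail term can no longer be dropped. For a countable set of cycles,
Theorem~\ref{thm:stationary} states exactly how much must be known about it.
When the mean length is the only information available, a product resembling that of
\cite{BA} serves as a likelihood ratio, and it yields a lower bound
on the running time of every exact sampler (Theorem~\ref{thm:optimal}).

Subsection~\ref{sec:background} discusses earlier work, and
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:general} gives the
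general criterion, which Section~\ref{sec:mean} applies to functions of a mean.
Section~\ref{sec:regen} treats exact simulation, and Section~\ref{sec:time} its
running time. All proofs are collected in Section~\ref{sec:proofs}.

\subsection{Background and Related Literature}
\label{sec:background}

For coin tosses, Keane and O'Brien \cite{KO} proved that a coin with
nonconstant bias $f(p)$ can be simulated exactly when $f$ is continuous and
polynomially bounded away from $0$ and $1$. Running times are studied in
\cite{NP}, and several coins in \cite{PS}. Our Lemma~\ref{lem:coins} is their
successive approximation by Bernstein polynomials, and the minorants in our
criteria play the role of their polynomial bound. These works concern bounded
inputs. On the half-line, we know of no improvement on the necessary condition
of \cite{JT}, and of no earlier classification.

Unbiased estimators of nonlinear functions of a mean are usually built by
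randomizing a telescoping sum or a Taylor series \cite{RG,BG,CCS}, with no
constraint on the sign. One consequence of that literature should be pointed
out, although we have not seen it stated. The antithetic differences of
Blanchet and Glynn \cite{BG} are nonnegative when $f$ is concave, so their
estimator already conflicts with the conjecture for such $f$. This observation
is limited to concave functions, and the variance analysis in \cite{BG} uses
moments of order higher than two. Theorem~\ref{thm:halfline} covers every $f$,
and Theorem~\ref{thm:power} uses only the second moment.

Nontrivial two-sided confidence intervals for an unrestricted mean do not exist
\cite{BS}. Donoho \cite{Don} showed that lower semicontinuous functionals can
still have one-sided bounds, and we use his construction in
Corollary~\ref{cor:countable}. Proposition~\ref{prop:lower} is a one-sided form
of the argument in \cite{BA}, and is also close to Catoni's bounds \cite{Cat}.
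We claim no novelty for that proposition.

For exact simulation, \cite{AGT} proves that no algorithm works for all
positive recurrent chains on a countable space. It also gives algorithms for
finite chains, for chains with a Doeblin minorization, and for cycles whose
length is bounded or whose stationary age can be sampled. Efficient algorithms
for finite chains appear in \cite{LW,PW}. Computable bounds on the tail of the
cycle length are combined with Bernoulli factories in \cite{BM,FH}. These
conditions are sufficient, whereas ours is also necessary. The selection rule
\eqref{eq:J} is the randomized extra head rule of Holroyd and Peres \cite{HP},
with general weights in place of coin tosses. Liggett \cite{Lig} proved that
extra head rules have an infinite moment of order $1/2$. His bound concerns
shifts of a sequence with known law. Theorem~\ref{thm:optimal} concerns
arbitrary algorithms that do not know the law.

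\section{Statement of the problem and notation}
\label{sec:setup}

Let $\Cc$ be a class of probability laws on a measurable space $\mathsf E$.
Under $\Pp_P$, the inputs $X_1,X_2,\ldots$ are i.i.d.\ with law $P$, and $\xi$
is an independent sequence of uniform variables on $(0,1)$. An
\emph{algorithm} consists of a stopping time $N$ for the filtration
$\sigma(\xi,X_1,\ldots,X_n)$, $n\geq0$, and of an output that, on $\{N=n\}$, is
a measurable function of $(\xi,X_1,\ldots,X_n)$. It may depend on $\Cc$, but
not on $P$. It \emph{terminates} if $\Pp_P(N<\infty)=1$ for every $P\in\Cc$.
Successive runs always use fresh uniform variables and unread inputs, so their
outputs are independent.

\begin{definition}
A functional $\theta:\Cc\to[0,\infty)$ is \emph{estimable} if some terminating
algorithm has an output $T\geq0$ with $\E_P[T]=\theta(P)$ for every $P\in\Cc$.
\end{definition}

Suppose that $\Cc$ consists of all laws on $[0,\infty)$ with finite mean
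$m(P)$, and let $f:[0,\infty)\to[0,\infty)$. An algorithm as in the definition,
for $\theta(P)=f(m(P))$, is an \emph{$f$-factory}. Inputs in $[a,\infty)$ or
$(-\infty,b]$ reduce to this case by translation and reflection. Following
\cite{BA}, we write
\[
\beta_P(u):=\E_P\bigl[X_1\one_{\{X_1>u\}}\bigr].
\]
In Sections~\ref{sec:regen} and~\ref{sec:time} the inputs are cycles, and $m$
and $\beta$ refer to their lengths. We omit $P$ when it is fixed.
Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[htbp]
\centering
\caption{Main notation.}
\label{tab:notation}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Symbol & Meaning & Symbol & Meaning\\
\midrule
$\Cc$ & Class of input laws & $m(P)$ & Mean input, or mean cycle length\\
$\theta$ & Functional to be estimated & $\beta_P(u)$ & Part of the mean above $u$\\
$N$ & Number of inputs read & $\Delta(b)$ & Length of the cycle $b$\\
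$T$ & Nonnegative output & $P^*$ & Length-biased cycle law\\
\bottomrule
\end{tabular}
\end{table}

\section{Self-normalized lower bounds and unbiased estimators}
\label{sec:general}

We start from a lower bound for a mean in which the tail term appears with a
favourable sign.

\begin{proposition}
\label{prop:lower}
Let $X_1,X_2,\ldots$ be i.i.d.\ and nonnegative, with finite mean $m$. Fix
$u,s>0$ and $\delta\in(0,1)$, and put $Y_j:=X_j\one_{\{X_j\leq u\}}$ and
\begin{equation}
\ell_{n,\delta}:=\frac1n\sum_{j=1}^nY_j-\frac s{2n}\sum_{j=1}^nY_j^2
-\frac{\log(1/\delta)}{ns}.
\label{eq:ell}
\end{equation}
With probability at least $1-\delta$, we have $m\geq\ell_{n,\delta}+\beta(u)$.
If $u=n^{1/4}$ and $s=n^{-1/2}$, then $\ell_{n,\delta}\to m$ in probability.
\end{proposition}

Since $\beta(u)\geq0$, the statistic $\ell_{n,\delta}$ is a valid and
consistent lower bound under no assumption on the tail. The next definition
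isolates this property.

\begin{definition}
A functional $\theta:\Cc\to[0,\infty)$ is \emph{certifiable} if, for each
$\delta\in(0,1)$, there are terminating algorithms with nonnegative outputs
$L_{n,\delta}$, $n\geq1$, such that for all $P\in\Cc$ and $\varepsilon>0$,
\[
\sup_n\Pp_P\bigl(L_{n,\delta}>\theta(P)\bigr)\leq\delta,
\qquad
\lim_{n\to\infty}\Pp_P\bigl(L_{n,\delta}<\theta(P)-\varepsilon\bigr)=0.
\]
\end{definition}

The convergence is not required to be uniform in $P$.

\begin{theorem}
\label{thm:general}
A functional $\theta:\Cc\to[0,\infty)$ is estimable if and only if
\begin{enumerate}
\item[(i)] $\theta$ is certifiable, and
\item[(ii)] there is an estimable $\theta_0\leq\theta$ such that
$\theta_0(P)>0$ whenever $\theta(P)>0$.
\end{enumerate}
\end{theorem}

Condition (ii) holds with a constant $\theta_0$ when $\theta$ is bounded away
from zero. On a countable space both conditions can be made explicit. We equip
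$\Cc$ with the topology of total variation.

\begin{corollary}
\label{cor:countable}
Let $\mathsf E$ be countable. Then $\theta:\Cc\to[0,\infty)$ is estimable if and
only if it is lower semicontinuous on $\Cc$ and, for each $P\in\Cc$ with
$\theta(P)>0$, there are $c>0$, $k\geq0$ and points $x_1,\ldots,x_k$ of positive
$P$-probability, not necessarily distinct, such that
\begin{equation}
\theta(Q)\geq c\prod_{i=1}^kQ(x_i)\qquad\text{for all }Q\in\Cc.
\label{eq:monomial}
\end{equation}
\end{corollary}

\section{Functions of the mean of an unbounded input}
\label{sec:mean}

\subsection{Identically distributed inputs}

Applying Theorem~\ref{thm:general} to the bound \eqref{eq:ell} solves the
problem of Jacob and Thiery.

\begin{theorem}
\label{thm:halfline}
Let $f:[0,\infty)\to[0,\infty)$ be a function that is not identically zero. An
$f$-factory exists if and only if
\begin{enumerate}
\item[(i)] $f$ is nondecreasing,
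\item[(ii)] $f$ is left-continuous on $(0,\infty)$, and
\item[(iii)] there are $c>0$ and an integer $k\geq1$ such that $f(x)\geq cx^k$
for all $x\in[0,1]$.
\end{enumerate}
The factory can then be chosen so that $N$ is independent of the inputs and has
finite mean.
\end{theorem}

\begin{remark}
There is no condition of smoothness, convexity or growth. Among nondecreasing
functions, $1+\lfloor x\rfloor$ is excluded by (ii), while $(x-1)_+$ and
$e^{-1/x}$ are excluded by (iii). The theorem concerns existence only, and its
construction gives no control of the variance.
\end{remark}

\subsection{Independent inputs with a common mean}

The conjectured class is the right one for a stronger notion of factory.

\begin{theorem}
\label{thm:independent}
For $f:[0,\infty)\to[0,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is an algorithm that, for every $x\geq0$ and every sequence of
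independent nonnegative inputs each having mean $x$, stops almost surely with a
nonnegative output of mean $f(x)$.
\item[(ii)] There are $c_k\geq0$ such that $f(x)=\sum_{k\geq0}c_kx^k$ for all
$x\geq0$.
\end{enumerate}
\end{theorem}

Every factory for a function outside this class must therefore use the fact
that its inputs have the same law.

\subsection{An explicit example: fractional powers}

Fix $\gamma\in(0,1)$. In this subsection the inputs are numbered from zero, and
$U_0,U_1,\ldots$ are independent uniform variables. Read $X_0$. If $X_0=0$,
return $T=0$. Otherwise, choose the truncation level $u:=X_0U_0^{1/\gamma}$,
read further inputs until $X_j>uU_j$, and return
\begin{equation}
T:=X_0^\gamma\prod_{j=1}^{G}\Bigl(1+\frac{1-\gamma}j\Bigr),
\qquad G:=\min\{j\geq1:X_j>uU_j\}-1.
\label{eq:power}
\end{equation}
The product corrects the downward bias of $X_0^\gamma$. The algorithm has no
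tuning parameter and needs no knowledge of the scale of the inputs.

\begin{theorem}
\label{thm:power}
The algorithm \eqref{eq:power} is a factory for $f(x)=x^\gamma$, and
$\E[N]<\infty$ under every input law with finite mean. If $m>0$ and
$r:=\E[X_0^2]/m^2<\infty$, then
\begin{equation}
\E[N]\leq4+\log(2r),\qquad \frac{\E[T^2]}{m^{2\gamma}}\leq64\,r.
\label{eq:power-bounds}
\end{equation}
Conversely, for every $r\geq1$ there is an input law with this value of $r$
under which every factory for $x^\gamma$ satisfies
$\E[N]\,\E[T^2]/m^{2\gamma}\geq r$.
\end{theorem}

The product of cost and relative second moment is thus optimal up to a factor
of order $\log(2r)$.

\begin{remark}
Suppose that a likelihood $L(\vartheta)$ is available through a nonnegative
unbiased estimator. Using \eqref{eq:power} in the pseudo-marginal algorithm of
\cite{AR} gives a chain whose invariant law has $\vartheta$-marginal
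proportional to $L(\vartheta)^\gamma$ times the prior. No upper bound on the
likelihood estimator is needed. If its relative second moment is bounded
uniformly in $\vartheta$, then so are the relative second moment and the
expected number of calls of the tempered estimator.
\end{remark}

\section{Applications to exact simulation of regenerative processes}
\label{sec:regen}

The inputs are now the i.i.d.\ cycles of a regenerative process. A cycle
$b\in\mathsf E$ has a length $\Delta(b)\in\{1,2,\ldots\}$, and every $P\in\Cc$
has a finite mean length $m(P)$. Define
\[
P^*(db):=\frac{\Delta(b)}{m(P)}\,P(db).
\]
The stationary version of the process starts at a uniformly chosen position in
a cycle of law $P^*$ and continues with independent cycles of law $P$
\cite{Tho}. We therefore call a terminating algorithm an \emph{exact sampler}
for $\Cc$ if its output has law $P^*$ under every $P\in\Cc$.

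\subsection{From an unbiased estimator to a stationary cycle}

Suppose that $1/m$ is estimable. By alternately reading a cycle and running the
estimator, we obtain i.i.d.\ pairs $(B_j,V_j)$ with independent components,
where $B_j$ has law $P$, $V_j\geq0$ and $\E[V_j]=1/m$. With $U$ an independent
uniform variable, put
\begin{equation}
w_j:=\Delta(B_j)V_j,\qquad S_n:=\sum_{j=1}^n(1-w_j),\qquad
J:=\min\{n\geq1:S_n<U\}.
\label{eq:J}
\end{equation}

\begin{proposition}
\label{prop:sampler}
The index $J$ is almost surely finite, $B_J$ has law $P^*$, and
\begin{equation}
\Pp(J>n)=\frac{\E|S_n|}{2n},\qquad n\geq1.
\label{eq:tail}
\end{equation}
\end{proposition}

\subsection{The classes that admit an exact sampler}

\begin{theorem}
\label{thm:stationary}
A class $\Cc$ admits an exact sampler if and only if $1/m$ is estimable on
$\Cc$, that is, if and only if $1/m$ satisfies the two conditions of
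Theorem~\ref{thm:general}. When $\mathsf E$ is countable, this holds if and only
if every $P\in\Cc$ has the following two properties.
\begin{enumerate}
\item[(a)] The restriction of $m$ to $\Cc$ is continuous at $P$. Equivalently,
\begin{equation}
\lim_{u\to\infty}\ \lim_{\varepsilon\downarrow0}\
\sup\bigl\{\beta_Q(u):Q\in\Cc,\ \|Q-P\|_{\mathrm{TV}}\leq\varepsilon\bigr\}=0.
\label{eq:local-tail}
\end{equation}
\item[(b)] There are $k\geq0$ and cycles $b_1,\ldots,b_k$ of positive
$P$-probability, not necessarily distinct, such that
$\sup_{Q\in\Cc}m(Q)\prod_{i=1}^kQ(b_i)<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Property (b) is automatic when $m$ is bounded on $\Cc$. The tail term of
\cite{BA} is then the only obstruction to exact simulation, and it has to be
small only locally. For example, take $\mathsf E=\{1,2,\ldots\}$ with
$\Delta(b)=b$, and fix $M>1$. The class of laws with mean exactly $M$ admits an
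exact sampler, although it is not uniformly integrable. The class of laws with
mean at most $M$ does not admit one. In general (b) does not follow from (a).
The class formed by $\delta_1$ and the laws
$\frac12\delta_1+(\frac12-\frac1j)\delta_2+\frac1j\delta_{j^2}$, $j\geq3$, is
discrete, and (b) fails at $\delta_1$.
\end{remark}

\begin{remark}
Necessity uses only the ability to simulate an event of probability $1/m$. The
conditions are therefore also necessary for drawing a single state from the
stationary law of a Markov chain whose cycles are its excursions from a fixed
state.
\end{remark}

\paragraph{Example: a queue with unknown service law.}
Suppose that the amounts of work arriving in successive slots are i.i.d.\
nonnegative integers, with mean $\varrho<1$ and probability $q$ of being zero.
The server completes one unit of work per slot, under any non-idling discipline
that restarts when the system is empty. A cycle ends at the first slot after
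which the system is empty, so its length is a first passage time of a random
walk with negative drift and has finite mean $m$. The work arriving in a cycle
equals its length, unless the cycle is a single idle slot. Wald's identity gives
$\varrho m=m-q$, so $m=q/(1-\varrho)$. The two numbers $q$ and $\varrho$ thus
suffice to simulate the stationary queue exactly from its cycles. No moment
beyond the first is needed.

\section{Upper and lower bounds on the running time}
\label{sec:time}

Let $\Cc_m$ be the class of all laws on $\mathsf E$ with a given mean length
$m$, and assume that $\mathsf E$ contains arbitrarily long cycles. We take
$V_j=1/m$ in \eqref{eq:J}, so that the sampler reads exactly $J$ cycles. By
\eqref{eq:tail}, $\Pp(J>n)$ is half the expected relative error of an average
of $n$ cycle lengths. The regimes found in \cite{BA} for expected deviations
therefore reappear as running times.

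\begin{corollary}
\label{cor:regimes}
If the cycle length has variance $\sigma^2\in(0,\infty)$, then
$\Pp(J>n)\sim\sigma/(m\sqrt{2\pi n})$. If $\Pp(\Delta(B_1)>t)=O(t^{-\alpha})$,
then
\[
\Pp(J>n)=
\begin{cases}
O\bigl(\sqrt{(\log n)/n}\bigr),&\alpha=2,\\
O\bigl(n^{-(\alpha-1)/\alpha}\bigr),&1<\alpha<2.
\end{cases}
\]
\end{corollary}

These tails are heavy, but they cannot be avoided. The comparison below holds
at each law separately, so it applies even to a sampler for $\Cc_m$ that has
been designed to be fast at that law.

\begin{theorem}
\label{thm:optimal}
Let $N$ be the number of cycles read by any exact sampler for $\Cc_m$. For every
$P\in\Cc_m$ and every $n\geq1$,
\begin{equation}
\E_P[J\wedge n]\leq1+16\,\E_P[N\wedge n].
\label{eq:optimal}
\end{equation}
If the cycle length is not almost surely constant under $P$, then
$\E_P[\sqrt N]=\infty$.
\end{theorem}

\section{Proofs}
\label{sec:proofs}

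\subsection{Proof of Proposition~\ref{prop:lower}}

Since $\E[Y_j]=m-\beta(u)$, independence gives
\[
\E\prod_{j=1}^n(1+sY_j)\leq\exp\{ns(m-\beta(u))\}.
\]
By Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{j=1}^n\log(1+sY_j)\leq ns(m-\beta(u))+\log(1/\delta).
\]
The first assertion follows from $\log(1+y)\geq y-y^2/2$ for $y\geq0$.

Now take $u=n^{1/4}$ and $s=n^{-1/2}$. The first term of \eqref{eq:ell} is at
$L^1$ distance $\beta(u)\to0$ from the sample mean, which converges to $m$. The
quadratic term has expectation at most $su\,m/2\to0$, and the last term also
tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

A product of two estimable functionals is estimable, by multiplying independent
outputs. A sum $\sum_{i\geq1}\theta_i$ of estimable functionals is estimable if
it is finite on $\Cc$: choose $i$ with probability $2^{-i}$, and multiply the
output of the $i$th algorithm by $2^i$.

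Call a functional a \emph{coin} if it is the mean of a terminating algorithm
with output in $[0,1]$. Comparing the output with a uniform variable gives a
Bernoulli variable with the same mean.

\begin{lemma}
\label{lem:coins}
If $p_1,\ldots,p_k$ are coins and $g:[0,1]^k\to(0,\infty)$ is continuous, then
$g(p_1,\ldots,p_k)$ is estimable.
\end{lemma}

\begin{proof}
Put $g_0:=g$, and suppose that $g_i$ is continuous and positive. Its minimum on
the cube is positive, and Bernstein polynomials converge uniformly. Hence some
Bernstein polynomial $H_i$ of $g_i/2$ satisfies $g_i/4\leq H_i\leq3g_i/4$. Then
$g_{i+1}:=g_i-H_i$ is continuous, positive, and at most $3g_i/4$. It follows
that $g=\sum_{i\geq0}H_i$. Each $H_i(p_1,\ldots,p_k)$ is estimable: toss each
coin a number of times equal to the degree, and evaluate $g_i/2$ at the vector
of observed frequencies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
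Suppose that $\theta$ is estimable. Then (ii) holds with $\theta_0=\theta$. For
(i), apply Proposition~\ref{prop:lower} to $n$ independent outputs, and take
the positive part of $\ell_{n,\delta}$.

For the converse, we first write $\theta$ as a supremum of affine functions of
coins, and then turn the supremum into a sum of positive terms. For $j\geq2$ and
$n\geq1$, put
\[
q_{j,n}(P):=\E_P\bigl[L_{n,1/j^2}\wedge j\bigr]-\frac1j.
\]
Each $q_{j,n}$ is an affine function of a coin. Validity of the confidence bound
gives $q_{j,n}\leq\theta+j\cdot j^{-2}-1/j=\theta$. Consistency gives
$\liminf_nq_{j,n}\geq(\theta\wedge j)-1/j$. After enumerating these functionals
as $q_1,q_2,\ldots$, we thus have $\theta=\sup_iq_i$ on $\Cc$.

Let $T_0$ be a nonnegative unbiased estimator of $\theta_0$, and define the coin
$p_0(P):=\E_P[T_0\wedge1]$. Then $p_0\leq\theta$, and $p_0>0$ exactly where
$\theta>0$. Put $M_0:=1$ and
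\[
M_k:=\max\Bigl\{1,\ \max_{i\leq k}\frac{q_i}{p_0+1/k}\Bigr\}\quad(k\geq1),
\qquad \psi_k:=(1-2^{-k})M_k\quad(k\geq0).
\]
Regard $\psi_k$ and $\psi_{k-1}$ as functions of the $k+1$ coins involved, each
ranging over all of $[0,1]$. They are continuous, and $M_k\geq M_{k-1}\geq1$ on
the whole cube. Hence $\psi_k-\psi_{k-1}\geq2^{-k}$ there, and
Lemma~\ref{lem:coins} shows that this difference is estimable.

Where $\theta>0$, we have $\psi_k\uparrow\max\{1,\theta/p_0\}=\theta/p_0$.
Where $\theta=0$, we have $p_0=0$. Since $\psi_0=0$, in both cases
\begin{equation}
\theta=\sum_{k\geq1}p_0\,(\psi_k-\psi_{k-1}).
\label{eq:series}
\end{equation}
Closure under products and sums completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:countable}}

We first record an expansion that will be used several times. Fix an algorithm
with nonnegative output. For a word $x=(x_1,\ldots,x_n)$, $n\geq0$, let $a(x)$
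be the expectation over $\xi$ of $T\one_{\{N=n\}}$ when the first $n$ inputs are
set equal to $x$. The coefficients $a(x)\geq0$ do not depend on the input law.
If the inputs are independent with discrete laws $P_1,P_2,\ldots$ and the
algorithm stops almost surely, then
\begin{equation}
\E[T]=\sum_{n\geq0}\ \sum_{x_1,\ldots,x_n}a(x_1,\ldots,x_n)\prod_{i=1}^nP_i(x_i).
\label{eq:words}
\end{equation}

If $\theta$ is estimable, \eqref{eq:words} expresses it as a countable sum of
nonnegative continuous functions on $\Cc$. It is therefore lower
semicontinuous. If $\theta(P)>0$, some term is positive at $P$, and that term
gives \eqref{eq:monomial}.

Conversely, we check the conditions of Theorem~\ref{thm:general}. Enumerate
$\mathsf E=\{e_1,e_2,\ldots\}$, and put
$d(P,Q):=\sum_i2^{-i}|P(e_i)-Q(e_i)|$. By Scheff\'e's lemma, $d$ induces the
topology of total variation on probability laws. The empirical law
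$\widehat P_n$ satisfies $\E_P[d(\widehat P_n,P)]\leq n^{-1/2}$. With
$\inf\emptyset=\infty$, define
\[
L_{n,\delta}:=n\wedge\inf\bigl\{\theta(Q):Q\in\Cc,\
d(Q,\widehat P_n)\leq1/(\delta\sqrt n)\bigr\}.
\]
By Markov's inequality, $P$ belongs to the set of competing laws with
probability at least $1-\delta$, and then $L_{n,\delta}\leq\theta(P)$. Every
competing law is within $d(\widehat P_n,P)+1/(\delta\sqrt n)$ of $P$, so lower
semicontinuity gives consistency. Thus $\theta$ is certifiable.

There are countably many functionals $Q\mapsto c\prod_iQ(x_i)$ with rational
$c>0$ that lie below $\theta$ on $\Cc$, and each is estimable. Enumerate them,
give the $j$th the weight $2^{-j}$, and let $\theta_0$ be the weighted sum. Then
$\theta_0\leq\theta$, and by hypothesis $\theta_0>0$ wherever $\theta>0$. \qed

\subsection{Proof of Theorem~\ref{thm:halfline}}

\noindent\textbf{Necessity.} Fix an $f$-factory, and let $a_n(y)$ be the
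coefficient in \eqref{eq:words} of the word formed by $n$ copies of $y$. The
input law $\delta_y$ gives $f(y)=\sum_na_n(y)$. For the law
$(1-\eta)\delta_y+\eta\delta_z$, keeping only these words gives
\begin{equation}
f\bigl((1-\eta)y+\eta z\bigr)\geq\sum_{n\geq0}a_n(y)(1-\eta)^n,
\qquad z\geq0,\quad 0\leq\eta\leq1.
\label{eq:contamination}
\end{equation}
The right-hand side does not depend on $z$, and it tends to $f(y)$ as
$\eta\downarrow0$.

For $y'>y$, take $z=y+(y'-y)/\eta$ and let $\eta\downarrow0$. This gives
$f(y')\geq f(y)$, which is the monotonicity proved in \cite{JT}. Taking $z=0$
gives $\liminf_{x\uparrow y}f(x)\geq f(y)$ for $y>0$, and (ii) follows. Finally,
$f(y)>0$ for some $y\geq1$, so $a_n(y)>0$ for some $n$. For $x\in[0,1]$, take
$z=0$ and $1-\eta=x/y$ in \eqref{eq:contamination}. Then
$f(x)\geq a_n(y)(x/y)^n$, which implies (iii) with $k=n+1$.

\medskip
\noindent\textbf{Sufficiency.} Use $u=n^{1/4}$ and $s=n^{-1/2}$ in
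\eqref{eq:ell}, and put $L_{n,\delta}:=f(\max\{\ell_{n,\delta},0\})$. By (i) and
Proposition~\ref{prop:lower}, we have $L_{n,\delta}\leq f(m)$ with probability
at least $1-\delta$. By (i) and (ii), $f$ is lower semicontinuous on
$[0,\infty)$. Since $\ell_{n,\delta}\to m$ in probability, $f(m)$ is
certifiable.

If $f(0)>0$, take $\theta_0:=f(0)$. Otherwise, take
$\theta_0(P):=c\,(\E_P[X_1\wedge1])^k$. This functional is estimable and is
positive whenever $m(P)>0$. By (i) and (iii), it satisfies
$\theta_0\leq c(m\wedge1)^k\leq f(m)$. Theorem~\ref{thm:general} now provides a
factory.

Every coin used here reads a fixed number of inputs. By \eqref{eq:series} and
the proof of Lemma~\ref{lem:coins}, $f(m)$ is thus a countable sum of
expectations of nonnegative statistics with fixed sample sizes $n_i$. Choose $i$
with probability proportional to $2^{-i}/(1+n_i)$, and divide the $i$th
statistic by this probability. The resulting $N$ is independent of the inputs
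and has finite mean. \qed

\subsection{Proof of Theorem~\ref{thm:independent}}

If (ii) holds, choose $k\geq0$ with probability $2^{-k-1}$ and return
$2^{k+1}c_kX_1\cdots X_k$. This is essentially the construction of \cite{JT}.

Assume (i). Fix $M>0$. For $0\leq x<M$, let the $j$th input equal $M2^j$ with
probability $x/(M2^j)$, and zero otherwise. Each input has mean $x$, and the two
possible values do not depend on $x$. Indexing a word by the set $A$ of its
nonzero positions, \eqref{eq:words} becomes
\[
f(x)=\sum_{n\geq0}\ \sum_{A\subseteq\{1,\ldots,n\}}a_{n,A}
\prod_{j\in A}\frac x{M2^j}
\prod_{j\leq n,\ j\notin A}\Bigl(1-\frac x{M2^j}\Bigr),
\]
where $a_{n,A}\geq0$ does not depend on $x$. Since $\sum_{j\geq1}2^{-j}=1$, the
last product lies in $[1-x/M,1]$ for all $n$ and $A$. Deleting it leaves a power
series $g_M(x)=\sum_kc_{M,k}x^k$ with nonnegative coefficients, such that
\begin{equation}
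(1-x/M)\,g_M(x)\leq f(x)\leq g_M(x),\qquad0\leq x<M.
\label{eq:sandwich}
\end{equation}
In particular, $c_{M,k}\leq2f(R)R^{-k}$ whenever $M\geq2R>0$. A diagonal
argument gives a sequence $M\to\infty$ along which every $c_{M,k}$ converges to
some $c_k\geq0$. For fixed $x$, take $R>x$. Dominated convergence gives
$g_M(x)\to\sum_kc_kx^k$ along this sequence, while \eqref{eq:sandwich} gives
$g_M(x)\to f(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:power}}

The case $m=0$ is immediate, so assume $m>0$. Let $X$ denote an input, and for
$u>0$ put
\[
m_u:=\E[X\wedge u]=\int_0^u\Pp(X>t)\,dt,
\qquad p(u):=\frac{m_u}u=\Pp(X>uU_1).
\]
The function $p$ is positive and nonincreasing.

\medskip
\noindent\textbf{Unbiasedness.} Given $X_0>0$ and $u$, we have
$\Pp(G=k)=p(1-p)^k$ with $p=p(u)$. The product in \eqref{eq:power} equals
$\binom{G+1-\gamma}G$. As in inverse binomial sampling \cite{DeG}, the negative
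binomial series gives its conditional mean:
\[
\sum_{k\geq0}\binom{k+1-\gamma}kp(1-p)^k=p\cdot p^{-(2-\gamma)}=p^{\gamma-1}.
\]
Given $X_0$, the level $u$ has density $\gamma u^{\gamma-1}X_0^{-\gamma}$ on
$(0,X_0)$. By Tonelli's theorem,
\[
\E[T]=\E\int_0^{X_0}\gamma u^{\gamma-1}p(u)^{\gamma-1}\,du
=\int_0^\infty\gamma\,m_u^{\gamma-1}\,\Pp(X>u)\,du=m^\gamma.
\]
The last equality holds because $u\mapsto m_u$ is absolutely continuous, has
derivative $\Pp(X>u)$ almost everywhere, and increases from $0$ to $m$.

\medskip
\noindent\textbf{Cost and second moment.} On $\{X_0>0\}$ we have $N=G+2$ and
$p(u)\geq p(X_0)$. Therefore
\begin{equation}
\E[N]\leq1+\E\bigl[p(X)^{-1};X>0\bigr].
\label{eq:cost}
\end{equation}
This is finite, because $1/p(x)\leq\max\{x,1\}/m_1$.

Next, $1/j\leq\log\frac{2j+1}{2j-1}$ shows that the product in \eqref{eq:power}
is at most $(2G+1)^{1-\gamma}$. Given $X_0$ and $u$, the mean of $(2G+1)^2$ is
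at most $8/p(X_0)^2$. Also $X_0\leq m/p(X_0)$, since $m_u\leq m$. Jensen's
inequality now yields
\begin{equation}
\E[T^2]\leq8\,m^{2\gamma}\,\E\bigl[p(X)^{-2};X>0\bigr].
\label{eq:second}
\end{equation}

We bound $p(x)$ from below in two ways. First,
$p(x)\geq\overline F(x):=\Pp(X\geq x)$, and $\overline F(X)$ is stochastically
larger than a uniform variable. Second, the size-biased law of $X$ has mean
$rm$, so Jensen's inequality under that law gives
\[
p(x)\geq\E\Bigl[\frac X{X+x}\Bigr]\geq\frac m{rm+x}.
\]
Thus $1/p(x)\leq\min\{1/\overline F(x),2r\}$ for $0<x\leq rm$, and
$1/p(x)\leq2x/m$ for $x>rm$. Consequently,
\begin{align*}
\E\bigl[p(X)^{-1};X>0\bigr]&\leq\int_0^1\min\{t^{-1},2r\}\,dt+2=3+\log(2r),\\
\E\bigl[p(X)^{-2};X>0\bigr]&\leq\int_0^1\min\{t^{-2},4r^2\}\,dt+4r\leq8r.
\end{align*}
Substitution into \eqref{eq:cost} and \eqref{eq:second} proves
\eqref{eq:power-bounds}.

\medskip
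\noindent\textbf{Lower bound.} Let $X=r$ with probability $1/r$, and $X=0$
otherwise. Then $m=1$ and $\E[X^2]=r$. Since $f(0)=0$, any factory almost surely
returns zero when all the inputs it has read are zero. By Wald's identity, the
expected number of nonzero inputs read is $\E[N]/r$. Hence
$\Pp(T>0)\leq\E[N]/r$, and the Cauchy--Schwarz inequality gives
$1=(\E[T])^2\leq\E[T^2]\,\E[N]/r$. \qed

\subsection{Proof of Proposition~\ref{prop:sampler}}

We give a finite form of the mass transport argument of \cite{HP}. Put $S_0:=0$
and, for $1\leq i\leq n$,
\[
I_{i,n}:=\Bigl(\min_{i\leq k\leq n}S_k-S_{i-1}\Bigr)_+,\qquad I_{i,i-1}:=1.
\]
Since $S_1\leq1$, the conditional probability of $\{J>n\}$, given all the pairs
$(B_j,V_j)$, is $I_{1,n}$. Moreover,
$I_{i,n}=\min_{i\leq k\leq n}S_k-\min_{i-1\leq k\leq n}S_k$. Summing over $i$
gives
\[
R_n:=\sum_{i=1}^nI_{i,n}=S_n-\min_{0\leq k\leq n}S_k,
\qquad\text{so that}\qquad R_n=(R_{n-1}+1-w_n)_+,\quad R_0=0.
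\]

The variable $I_{i,n}$ has the law of $I_{1,n-i+1}$, so
$\E[R_n]=\sum_{k=1}^n\Pp(J>k)$. Reversing the order of the increments shows that
$R_n$ has the law of $\max_{0\leq k\leq n}S_k$. Kac's identity \cite{Kac}, valid
for every random walk with i.i.d.\ integrable increments, states that
\[
\E\max_{0\leq k\leq n}S_k=\sum_{k=1}^n\frac{\E[(S_k)_+]}k.
\]
Hence $\Pp(J>n)=\E[(S_n)_+]/n$, which is \eqref{eq:tail} because $\E[S_n]=0$.
The law of large numbers in $L^1$ then shows that $J<\infty$ almost surely.

Let $\varphi\geq0$ be bounded and measurable on $\mathsf E$. Shifting the
indices in the $k$th term by $n-k$ gives
\begin{align*}
\E[\varphi(B_J);J\leq n]
&=\sum_{k=1}^n\E\bigl[(I_{1,k-1}-I_{1,k})\varphi(B_k)\bigr]
=\sum_{i=1}^n\E\bigl[(I_{i,n-1}-I_{i,n})\varphi(B_n)\bigr]\\
&=\E\bigl[(R_{n-1}+1-R_n)\varphi(B_n)\bigr]
\leq\E[w_n\varphi(B_n)]=\int\varphi\,dP^*.
\end{align*}
Letting $n\to\infty$, the law of $B_J$ is at most $P^*$ on every measurable set.
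Both are probability measures, so they are equal. \qed

\subsection{Proof of Theorem~\ref{thm:stationary}}

If $B^*$ has law $P^*$, then $\E[1/\Delta(B^*)]=1/m(P)$. An exact sampler
therefore makes $1/m$ estimable. The converse is
Proposition~\ref{prop:sampler}.

For countable $\mathsf E$, apply Corollary~\ref{cor:countable} to $\theta=1/m$.
Condition \eqref{eq:monomial} is property (b). For each $u$, the truncated mean
$Q\mapsto m(Q)-\beta_Q(u)$ is continuous in total variation, and it increases to
$m(Q)$ as $u\to\infty$. Thus $m$ is always lower semicontinuous, and $1/m$ is
lower semicontinuous on $\Cc$ exactly when $m$ is continuous on $\Cc$. Finally,
continuity of the truncated mean shows that the limit in $\varepsilon$ in
\eqref{eq:local-tail} equals
\[
\beta_P(u)+\lim_{\varepsilon\downarrow0}\,
\sup\bigl\{m(Q)-m(P):Q\in\Cc,\ \|Q-P\|_{\mathrm{TV}}\leq\varepsilon\bigr\}.
\]
Since $\beta_P(u)\to0$, the two forms of (a) are equivalent. \qed

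\subsection{Proof of Corollary~\ref{cor:regimes}}

Put $W:=\Delta(B_1)/m-1$ and, for $u\geq0$,
\[
v(u):=\E\bigl[W^2\one_{\{|W|\leq u\}}\bigr],\qquad
\bar\beta(u):=\E\bigl[|W|\one_{\{|W|>u\}}\bigr].
\]
Split each increment of $S_k$ according to whether its absolute value exceeds
$u$, and centre both parts. Bounding the sum of the small parts in $L^2$ and the
sum of the large parts in $L^1$, we obtain from \eqref{eq:tail}
\begin{equation}
\Pp(J>k)\leq\frac12\sqrt{\frac{v(u)}k}+\bar\beta(u),\qquad k\geq1.
\label{eq:split}
\end{equation}
Under the polynomial tail assumption, $\bar\beta(u)=O(u^{1-\alpha})$. Moreover,
$v(u)=O(u^{2-\alpha})$ if $\alpha<2$, and $v(u)=O(\log u)$ if $\alpha=2$. Taking
$k=n$ and $u=n^{1/\alpha}$ gives the stated orders. If the variance is finite,
$S_n/\sqrt n$ is bounded in $L^2$ and asymptotically normal with variance
$\sigma^2/m^2$. Hence $\E|S_n|\sim(\sigma/m)\sqrt{2n/\pi}$, and \eqref{eq:tail}
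gives the first assertion. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

We compare both sides of \eqref{eq:optimal} with one truncated moment $\omega$.
For the lower bound, we tilt $P$ so as to decrease its mean, and hide the
missing mean in a very long and very rare cycle. Fix $P$ and $n$, and keep the
notation of the preceding proof.

\medskip
\noindent\textbf{Choice of the truncation level.} If $\Pp(W\neq0)\leq1/n$, put
$u:=0$ and $g:=\operatorname{sign}(W)$. Otherwise, by continuity, there is $u>0$
with $\E\min\{W^2/u^2,1\}=1/n$, and we put $g:=\max\{-1,\min\{W/u,1\}\}$. Define
$\omega:=\E[Wg]$. In both cases,
\begin{equation}
|g|\leq1,\qquad\E[g^2]\leq\frac1n,\qquad
\bar\beta(u)\leq\omega,\qquad\sqrt{\frac{v(u)}n}\leq\omega.
\label{eq:omega}
\end{equation}
In the first case this is immediate. In the second,
$\omega=v(u)/u+\bar\beta(u)$ and $v(u)\leq u^2/n$, so that
\[
\sqrt{\frac{v(u)}n}\leq\frac un=\frac{v(u)}u+u\,\Pp(|W|>u)\leq\omega.
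\]

\medskip
\noindent\textbf{Upper bound for $J$.} Summing \eqref{eq:split} and using
\eqref{eq:omega} gives
\begin{equation}
\E_P[J\wedge n]=1+\sum_{k=1}^{n-1}\Pp_P(J>k)
\leq1+\sqrt{nv(u)}+n\bar\beta(u)\leq1+2n\omega.
\label{eq:J-upper}
\end{equation}
If $\omega=0$, this already proves \eqref{eq:optimal}. Assume from now on that
$\omega>0$.

\medskip
\noindent\textbf{Lower bound for $N$.} Regard $h:=(g-\E[g])/2$ as a function of
the cycle. It satisfies $|h|\leq1$, $\E[h]=0$ and $\E[h^2]\leq1/(4n)$. Thus
$Q(db):=(1-h(b))P(db)$ is a probability law, with mean length
\[
m(Q)=m\,\E[(1+W)(1-h)]=m(1-\omega/2).
\]
This law is outside $\Cc_m$, and the sampler need not stop under it. Choose a
cycle $b_L$ of length $L>m$, and put
\[
Q_L:=(1-\eta_L)Q+\eta_L\delta_{b_L},\qquad\eta_L:=\frac{m-m(Q)}{L-m(Q)}.
\]
Then $Q_L\in\Cc_m$, and $\eta_L\to0$ as $L\to\infty$. Let $B^*$ be the output of
the sampler. For $K<L$, exactness under $Q_L$ implies
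\[
(1-\eta_L)^n\,\Pp_Q\bigl(N\leq n,\ \Delta(B^*)\leq K\bigr)
\leq\Pp_{Q_L}\bigl(\Delta(B^*)\leq K\bigr)\leq\frac{m(Q)}m.
\]
Letting $L\to\infty$ and then $K\to\infty$, we find
\begin{equation}
\Pp_Q(N>n)\geq\omega/2.
\label{eq:Q-slow}
\end{equation}

To return to $P$, consider the product $Z_k:=\prod_{j=1}^k(1-h(B_j))$, where
$B_1,B_2,\ldots$ are the inputs. It is a $\Pp_P$-martingale, and it is the
density of $\Pp_Q$ with respect to $\Pp_P$ on $\sigma(\xi,B_1,\ldots,B_k)$. Put
$\zeta:=\min\{k:Z_k\geq2\}$ and $\tau:=N\wedge n\wedge\zeta$. Since $Z_{k-1}<2$
on $\{\tau\geq k\}$, orthogonality of the increments gives
\[
\E_P[(Z_\tau-1)^2]
=\E[h^2]\sum_{k=1}^n\E_P\bigl[Z_{k-1}^2;\tau\geq k\bigr]
\leq\frac{\E_P[N\wedge n]}n.
\]
If $N>n$, then either $Z_\tau\geq2$ or $\zeta>n$. Using $z\leq2(z-1)^2$ for
$z\geq2$, we obtain
\begin{align*}
\Pp_Q(N>n)
&\leq\E_P[Z_\tau;Z_\tau\geq2]+\E_P[Z_n;N>n,\ \zeta>n]\\
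&\leq2\,\E_P[(Z_\tau-1)^2]+2\,\Pp_P(N>n)
\leq\frac{4\,\E_P[N\wedge n]}n.
\end{align*}
Together with \eqref{eq:Q-slow}, this gives
\begin{equation}
n\omega\leq8\,\E_P[N\wedge n].
\label{eq:N-lower}
\end{equation}
Inequalities \eqref{eq:J-upper} and \eqref{eq:N-lower} prove
\eqref{eq:optimal}.

Finally, suppose that the cycle length is not almost surely constant. The chosen
level $u$ then tends to infinity with $n$, so $v(u)$ is eventually bounded away
from zero. By \eqref{eq:omega} and \eqref{eq:N-lower},
$\liminf_n\E_P[N\wedge n]/\sqrt n>0$. On the other hand,
$(N\wedge n)/\sqrt n$ is at most $\sqrt N$ and tends to zero almost surely. By
dominated convergence, $\E_P[\sqrt N]$ cannot be finite. \qed

\end{document}
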